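# Matching Approximation Upper and Lower Bounds for Hölder Class with Transformers on Long Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the depth of a standard Transformer must grow with the sequence length $L$ in order to approximate the Hölder class to a fixed $L_2$ accuracy $\varepsilon$. Existing Transformer bounds are exponential in $L$. We show that the growth is polynomial and find its exact degree for every smoothness $\alpha\in(0,1]$. A one-dimensional Gaussian extremal problem defines thresholds $\varepsilon_1\ge\varepsilon_2\ge\cdots$. If $\varepsilon_{k+1}<\varepsilon<\varepsilon_k$ and $k\ge2$, then $L^{k/2}$ blocks of fixed width are necessary and sufficient for scalar targets, up to logarithmic factors. The lower bound allows attention in every block and assumes that weights and hidden states are polynomially bounded. Without this assumption, we determine the degree asymptotically within a factor of two. Finally, we compute the exact limit of the minimax regression risk for polynomially many samples and show that Transformers attain it.

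## 1 Introduction

Approximation theory asks how large a Transformer must be to represent every function in a given class. He, Jiao, Lu and Yang (2026) study this question for the standard architecture with Softmax attention, ReLU layers and residual connections. For $\alpha$-Hölder functions of $L$ tokens of dimension $d$, with $d_0=dL$, they give an upper bound of order $\varepsilon^{-d_0/\alpha}$ and a lower bound of order $\varepsilon^{-d_0/(4\alpha)}$ on the number of blocks.

These bounds describe high accuracy at a fixed length. Transformers are typically used at moderate accuracy on long sequences, and there both expressions grow exponentially. We show that the true depth in this regime is polynomial in $L$, and we identify the degree. For example, approximating every bounded $1$-Lipschitz scalar function with error $0.1$ takes $L^{5+o(1)}$ blocks when magnitudes are polynomially bounded.

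**Table 1.** Related bounds on model size. The integer $m=m(\varepsilon)$ is defined in Section 3.

| Reference | Model and regime | Upper bound | Lower bound |
|---|---|---|---|
| He et al. (2026) | Transformer blocks, $d_0$ fixed | $\varepsilon^{-d_0/\alpha}$ | $\varepsilon^{-d_0/(4\alpha)}$ |
| Hsu et al. (2021) | Random ReLU features, $\alpha=1$, $\varepsilon$ fixed | $d_0^{O(\varepsilon^{-2})}$ | $d_0^{\Omega(\varepsilon^{-2})}$ |
| **This paper** | Transformer blocks, polynomial magnitudes, $\varepsilon$ fixed | $L^{m/2}\log L$ | $L^{m/2}/\log L$ |

We make **three contributions**.

***i*) An upper bound of polynomial order.** We prove a dimension-free structure theorem with a sharp constant. Up to any error larger than $\varepsilon_{k+1}$, a Hölder function is a function of boundedly many statistics, each a sum of interactions among $k$ coordinates. A Transformer with one active attention layer evaluates these statistics.

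***ii*) A matching lower bound.** A random Hölder function shows that the thresholds are exact. This also determines the exponent of the metric entropy of the Hölder class in high dimension.

***iii*) An application to regression.** With $L^\beta$ samples and $2\le k<\beta<k+1$, the minimax excess risk converges to $\varepsilon_{k+1}^2$. Least squares over Transformers attains this limit.

## 2 Related Work

**Approximation Upper Bounds.** Lai and Sun (2026) and de Feo (2026) obtain Transformer rates for higher smoothness at fixed length. Hsu et al. (2021) show that Lipschitz functions on the cube have $L_2$ approximations of polynomial size. Their bounds for random features leave a constant factor in the exponent undetermined. The square-root saving of deep networks comes from bit extraction (Bartlett et al., 1998; Yarotsky, 2018), which we combine with Kronecker substitution.

**Approximation Lower Bounds.** The closest result is that of Bizeul and Klartag (2025). For Lipschitz functions under measures such as the Gaussian and the uniform measure on the cube, they determine the entropy exponent and the minimax risk up to constant factors. We obtain both exactly on the cube, for all $\alpha\in(0,1]$. Staircases in the polynomial-sample regime are known for kernel regression (Ghorbani et al., 2021).

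**Structure of Polynomials.** Decompositions of Gaussian polynomials into regular parts are due to Kane (2017) and De and Servedio (2014). We adapt the latter's notion of regularity to the cube. That regular parts are nearly Gaussian goes back to de Jong (1990) and Nualart and Peccati (2005). Passing from Hölder to Lipschitz functions is Korneichuk's method of intermediate approximation. Our additional step transfers the Hölder condition to the Gaussian limit with no loss in the constant.

## 3 Preliminaries

**Notations.** Write $n=d_0=dL$, $t_+=\max(t,0)$, and $|\cdot|$ for the Euclidean norm. Constants may depend on $d,\alpha,K,k,\varepsilon$ and the layer widths, but never on $L$. For $f:[0,1]^n\to\mathbb R^{d_y}$ put
$$\|f\|^2=\frac1{d_y}\int|f(x)|^2\,dx .$$
For $d_y=1$ this is the norm of He et al. For $d_y=n$ it is their norm divided by $\sqrt n$, that is, the error per output coordinate.

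**Target Function Space.** Fix $\alpha\in(0,1]$, $K\in\mathbb N_+$ and $d_y\in\{1,n\}$. The class $\mathcal H^\alpha_{n,d_y}$ consists of the maps $f:[0,1]^n\to[-K,K]^{d_y}$ whose coordinates satisfy $|f_l(x)-f_l(x')|\le K|x-x'|^\alpha$.

**Definition 3.1 (Thresholds).** Call $\phi:\mathbb R\to[-K,K]$ *admissible* if $|\phi(s)-\phi(t)|\le K|s-t|^\alpha$. With $Z$ standard normal, let
$$\sigma_k=\frac1{\pi\sqrt k},\qquad \varepsilon_k^2=\sup_{\phi\text{ admissible}}\operatorname{Var}\phi(\sigma_kZ).$$

The sequence $\varepsilon_k$ is nonincreasing. Rescaling and truncation give $\varepsilon_k\sim c_\alpha K\sigma_k^\alpha$ as $k\to\infty$. Here $c_\alpha^2\in(0,1]$ is the supremum of $\operatorname{Var}\psi(Z)$ over all $\psi$ with $\alpha$-Hölder constant one, and $c_1=1$.

Throughout, $m=k$ if $d_y=1$, and $m=k+1$ if $d_y=n$. We write $m(\varepsilon)$ for this number when $\varepsilon_{k+1}<\varepsilon<\varepsilon_k$.

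**Transformer Architecture.** We use the class $\mathcal T_R^D$ of He et al. The input is reshaped into $X\in\mathbb R^{d\times L}$ and a positional encoding $E$ is added. Each of $D$ blocks then applies
$$X\mapsto X+\sum_iW_O^iW_V^iX\operatorname{softmax}\big[(W_K^iX)^\top W_Q^iX\big],$$
$$X\mapsto X+W_2(W_1X+b_1\mathbf 1^\top)_++b_2\mathbf 1^\top .$$
The output is the flattened result, or its first entry if $d_y=1$. The numbers of heads, the head sizes and the feed-forward widths are fixed, with at least one head and feed-forward width at least $3$. We assume $d\ge12$. For smaller $d$, the results hold after padding the tokens with zeros.

For $B\ge2$, let $\mathcal T_R^D(B)$ be the subclass in which all parameters, including $E$, and all hidden states on all inputs have entries of magnitude at most $B$.

**Problem Setting.** We fix $\varepsilon$, let $L\to\infty$, and seek the least $D$ for which
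$$\mathcal E_{\rm app}(D,B):=\sup_{f\in\mathcal H^\alpha_{n,d_y}}\ \inf_{g\in\mathcal T_R^D(B)}\|f-g\|\le\varepsilon .$$

## 4 Approximation Error Upper Bound on Long Sequences

**Theorem 4.1 (Upper Bound).** *Let $m\ge2$ and $\varepsilon>\varepsilon_{k+1}$. There is a constant $C$ such that, for all $L\ge2$,*
$$\mathcal E_{\rm app}\big(\lceil CL^{m/2}\log L\rceil,\ L^C\big)\le\varepsilon .$$
*The approximants have feed-forward width $3$ and a single active attention head, of size one.*

*Proof Sketches.*

**Step 1. Reduce to an intermediate class.** We replace the target by a table lookup on the signs of boundedly many forms in the quantized input.

**Step 2. Realize this class by Transformers.** One attention layer gives every token the whole quantized input. Feed-forward layers then evaluate each form.

**Step 3. Verify the error.** Quantization fails only on a set of small measure, where we clip the output. Appendix A contains the full proof. ∎

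### 4.1 Approximation for Hölder Class by Functions of Low-order Statistics

A function has *order at most $k$* if it is a sum of functions that each depend on at most $k$ coordinates.

**Proposition 4.2 (Structure of Hölder Functions).** *Let $k\ge1$ and $\varepsilon>\varepsilon_{k+1}$. There is $C$ with the following property. For every $n$ and $f\in\mathcal H^\alpha_{n,1}$, there are $r\le C$ smooth functions $w_a$ of order at most $k$, with $\int(w_a^2+|\nabla w_a|^2)\le C$, and a $C$-Lipschitz $\Psi:\mathbb R^r\to[-K,K]$ such that*
$$\|f-\Psi(w_1,\dots,w_r)\|<\varepsilon .$$

Divide $[0,1]^d$ into $M^d$ equal cells. Let $z=z(x)\in\{0,1\}^{LM^d}$ list the indicators of the events "token $j$ lies in cell $c$". A *form* is a homogeneous polynomial.

**Lemma 4.3 (Discretization).** *Let $k\ge1$ and $\varepsilon>\varepsilon_{k+1}$. There are integers $M,r$ and a table $\Theta:\{0,1\}^r\to[-K,K]$, all independent of $L$, such that every $f\in\mathcal H^\alpha_{n,1}$ is within $\varepsilon$ of a function*
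$$\Theta\big(\mathbf 1[A_1(z)\ge0],\dots,\mathbf 1[A_r(z)\ge0]\big),$$
*where the $A_a$ are forms of degree $k$ with integer coefficients of size $L^{O(1)}$.*

### 4.2 Realization by Standard Transformers

We call the coordinates of a token its *registers*. Let $Q=L^{O(1)}$ be a sufficiently large power of two. A finite list of integers $0\le w_i\le Q/4$ is stored in one register as $\langle w\rangle=\sum_{i\ge1}w_iQ^{-i}$. At token $j$, let $\tilde z=z$ if $d_y=1$, and let $\tilde z=(z,e_j)$ if $d_y=n$, where $e_j\in\{0,1\}^L$ is the $j$th basis vector.

**Lemma 4.4 (Quantization and Contextual Mapping).** *Fix $\delta>0$. Outside a set of inputs of measure $\delta$, one attention layer and $O(\log L)$ feed-forward layers place $\langle\tilde z\rangle$ in a register of every token.*

**Lemma 4.5 (Evaluation of Forms).** *Let $T$ be a form of degree $m\ge2$ with nonnegative integer coefficients of size $L^{O(1)}$. Then $O(L^{m/2}\log L)$ feed-forward layers compute $T(\tilde z)$ exactly from $\langle\tilde z\rangle$. They use at most eleven registers and preserve $\langle\tilde z\rangle$.*

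### 4.3 Novelty of Constructions

The modules follow the order used by He et al., whose value mapping spends layers on every cell of the input grid. Proposition 4.2 reduces the required data to $O(L^m)$ coefficients, and Lemma 4.5 processes about $L^{m/2}$ of them in one multiplication. The error of truncating a Fourier series is controlled by a Poincaré inequality. The threshold $\varepsilon_k$ depends on the whole Gaussian law, and we reach it through the nonlinear map $\Psi$ and isoperimetry.

## 5 Approximation Lower Bound with Metric Entropy

Let $\mathcal N(\varepsilon)$ be the least number of $\|\cdot\|$-balls of radius $\varepsilon$, with arbitrary centers, that cover $\mathcal H^\alpha_{n,d_y}$.

**Theorem 5.1 (Entropy).** *If $k\ge1$, $\varepsilon<\varepsilon_k$ and $n$ is large, then $\log\mathcal N(\varepsilon)\gtrsim n^m$.*

Counting the forms in Lemma 4.3 gives $\log\mathcal N(\varepsilon)\lesssim n^m\log n$ for $\varepsilon>\varepsilon_{k+1}$, so this exponent is exact.

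**Theorem 5.2 (Lower Bound).** *Let $m\ge2$, $\varepsilon<\varepsilon_k$, and let $L$ be large.*

1. *If $\mathcal E_{\rm app}(D,B)\le\varepsilon$, then $D\gtrsim L^{m/2}/\log B$.*
2. *Suppose that Transformers with $D$ blocks, at most $A\ge1$ active attention layers and unrestricted magnitudes attain error $\varepsilon$ on $\mathcal H^\alpha_{n,d_y}$. Then $(D+L)A\gtrsim L^{m/2-2}$. In particular, $D+L\gtrsim L^{m/4-1}$ for the whole class $\mathcal T_R^D$.*

*Proof Sketches.*

**Step 1. Hard targets.** We take a random cosine polynomial $G$ of order $k$ with variance about $\sigma_k^2$. Around most points it is almost linear with slope one. Hence $\phi(G)$ is close to a Hölder function, and approximating it requires information of order $n^k$.

**Step 2. Capacity of Transformers.** We compare this with the covering numbers of the two model classes. See Appendix B. ∎

**Corollary 5.3 (Exact Degree).** *Let $\varepsilon$ differ from all thresholds, with $m(\varepsilon)\ge2$. Let $B=L^C$ for a sufficiently large constant $C$. The least depth $D^*$ with $\mathcal E_{\rm app}(D^*,B)\le\varepsilon$ satisfies*
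$$\frac{L^{m(\varepsilon)/2}}{\log L}\lesssim D^*\lesssim L^{m(\varepsilon)/2}\log L .$$
*As $\varepsilon\to0$, the degree $m(\varepsilon)/2$ is asymptotic to $\dfrac1{2\pi^2}\Big(\dfrac{c_\alpha K}{\varepsilon}\Big)^{2/\alpha}$.*

**Tightness Analysis.** With polynomial magnitudes, additional attention layers cannot lower the degree. With unrestricted magnitudes, the degree lies between $m/4-O(1)$ and $m/2$. It equals $m/2-O(1)$ if the number of attention layers is bounded.

**Remark 5.4 (The Exponential Lower Bound).** For scalar targets, the lower-bound proof of He et al. arrives at $\mathrm{VCdim}\ge\lfloor(9\varepsilon/2)^{-1/\alpha}\rfloor^{d_0}$. For small fixed $\varepsilon$, this inequality fails for large $L$. Indeed, Theorem 4.1 attains the accuracy with polynomial depth, and hence with polynomial VC-dimension. Their argument treats $L_2$ and uniform errors as equivalent. Its order in $\varepsilon$ at fixed $d_0$ can be recovered by the method of Siegel (2023), with a constant that depends on $d_0$.

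## 6 Applications in a Regression Task

**Regression Tasks.** We observe $N$ independent pairs $y_i=f^*(x_i)+\zeta_i$. Here $f^*\in\mathcal H^\alpha_{n,1}$, the $x_i$ are uniform on the cube, and the $\zeta_i$ are independent standard normal variables. The excess risk of an estimator $\hat g$ is $\mathbb E\|\hat g-f^*\|^2$.

**Theorem 6.1 (Exact Limit of the Excess Risk).** *Let $k\ge2$, $k<\beta<k+1$ and $N=\lceil L^\beta\rceil$. Then*
$$\lim_{L\to\infty}\ \inf_{\hat g}\ \sup_{f^*}\ \mathbb E\|\hat g-f^*\|^2=\varepsilon_{k+1}^2 .$$
*Moreover, take $D=\lceil L^{k/2}\log^2L\rceil$ and $B=L^{\log L}$, and clip the outputs of $\mathcal T_R^D(B)$ to $[-K,K]$. Any estimator that minimizes the empirical squared loss over this class up to $\tau$ has excess risk at most $\varepsilon_{k+1}^2+\tau+o(1)$, uniformly in $f^*$.*

*Proof Sketches.* The model class has entropy $o(N)$, so Theorem 4.1 governs its risk. The sample carries too little information about the hard target of order $k+1$. See Appendix C. ∎

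## 7 Conclusion

At fixed $L_2$ accuracy, standard Transformers approximate the Hölder class with depth polynomial in the sequence length. Under polynomial magnitudes, the degree is a staircase with steps at the Gaussian thresholds $\varepsilon_k$.

Three questions remain: *i*) explicit constants in Proposition 4.2, which is proved by compactness; *ii*) the behavior at the thresholds; *iii*) the factor of two in the degree when both magnitudes and the number of attention layers are unrestricted.

## Appendix Index

- Appendix A proves the results of Section 4.
- Appendix B proves the results of Section 5.
- Appendix C proves Theorem 6.1.

## A Approximation Error Upper Bound

**Roadmap.** Sections A.1 and A.2 prove the structure theorem, and A.3 discretizes it. Section A.4 builds the modules, and A.5 assembles them.

### A.1 Regular Cosine Polynomials

Let $\xi_a(t)=\sqrt2\cos(\pi at)$. A *pattern of order $q$* is a tuple $\nu=(\nu_1\le\dots\le\nu_q)$ of positive integers. For a tensor $T\in\mathbb R^{[n]^q}$ put
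$$I_\nu(T)=\sum_{i_1,\dots,i_q\text{ distinct}}T(i)\prod_{l=1}^q\xi_{\nu_l}(x_{i_l}),$$
and let $V_\nu$ be the range of $I_\nu$. The constants and the spaces $V_\nu$ form an orthogonal decomposition of $L_2([0,1]^n)$. Every $p\in V_\nu$ has zero normal derivative on the boundary, and
$$-\Delta p=\lambda_\nu p,\qquad\lambda_\nu=\pi^2\sum_l\nu_l^2\ge\pi^2q .$$

Let $T_p=I_\nu^*p$, where $I_\nu^*$ is the adjoint. This tensor vanishes when two indices coincide, and $|T_p|\le\sqrt{q!}\,\|p\|$. Also, $p$ equals $I_\nu(T_p)$ divided by the number of permutations that fix $\nu$.

For $q=1$, set $\rho(p)=\max_i|T_p(i)|$. For $q\ge2$, let $\rho(p)$ be the largest operator norm of a matrix obtained by dividing the slots of $T_p$ into two nonempty groups. In both cases, fixing one index of $T_p$ leaves a slice of norm at most $\rho(p)$.

**Lemma A.1.** *Let $p\in V_\nu$ and $p'\in V_{\nu'}$ have norm at most one. With $C$ depending only on the patterns,*
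$$\int p^4\le C,\qquad\|\partial_ip\|\le C\rho(p),$$
$$\big\|\nabla p\cdot\nabla p'-\lambda_\nu\langle p,p'\rangle\big\|^2\le C\big(\rho(p)+\rho(p')\big).$$

*Proof.* The second inequality follows from Parseval's identity and the bound on slices.

For the others, consider several tensors whose slots are partitioned into classes of size at least two, with no class containing two slots of the same tensor. Give each class one index, and sum the product of the tensors freely over these indices. Call the result a *contraction*. Its absolute value is at most the product of the Euclidean norms of the tensors. To see this, sum over one index at a time and use $\sum_i\prod_a|t_a(i)|\le\prod_a|t_a|$, which holds for two or more vectors.

Expand $\int p^4$ by the formula $\mathbb E\prod_aY_a=\sum_{\mathcal P}\prod_{S\in\mathcal P}\operatorname{cum}(Y_a:a\in S)$, where $\mathcal P$ runs over set partitions. A cumulant of the cosine factors vanishes unless there are at least two factors and all use the same coordinate. In that case it depends only on their frequencies. Classes with two slots of one tensor contribute zero. Thus $\int p^4$ is a bounded linear combination of contractions, which proves the first inequality.

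The mean of $\nabla p\cdot\nabla p'$ is $\lambda_\nu\langle p,p'\rangle$. This function is a sum of boundedly many terms, one for each choice of a differentiated slot $l$ of $p$ and $l'$ of $p'$. In such a term the two slots share an index and carry the single factor $\xi'_{\nu_l}\xi'_{\nu'_{l'}}$.

Expand the variance of one term in the same way. Only partitions that join the two copies of the term remain. Each gives a contraction of four tensors that are connected through their classes. There are two cases.

- Some class has at least three slots. Fix its index $i$ and bound the remaining contraction by the product of the norms. One slice has norm at most $\rho(p)+\rho(p')$. Summing over $i$, with Cauchy–Schwarz for two other slices, gives the claim.
- All classes have two slots. Take two adjacent tensors. By connectedness, one of them has a slot that is not shared with the other. Summing over their shared indices therefore produces a tensor of norm at most $C(\rho(p)+\rho(p'))$. Bound the remaining contraction by the product of the norms. ∎

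### A.2 Proof of Proposition 4.2

Suppose the proposition fails. For each $j\in\mathbb N_+$, choose $n_j$ and $f_j\in\mathcal H^\alpha_{n_j,1}$ for which $C=j$ does not work. All limits in $j$ are taken along a fixed free ultrafilter. Functions on the cube are regarded as random variables.

For rational $\Lambda>0$ define
$$f_j^\Lambda(x)=\inf_{x'}\big(f_j(x')+\Lambda|x-x'|\big),\qquad\eta(\Lambda)=\sup_{t\ge0}(Kt^\alpha-\Lambda t).$$
The function $f_j^\Lambda$ is $\Lambda$-Lipschitz with values in $[-K,K]$. We have $\eta(\Lambda)\to0$ as $\Lambda\to\infty$. By the Hölder condition and concavity,
$$0\le f_j-f_j^\Lambda\le\eta(\Lambda),\qquad\inf_\Lambda\big(\Lambda t+\eta(\Lambda)\big)=Kt^\alpha. \tag{1}$$

**Step 1. Decomposition into atoms.** Let $\mathbb V_\nu$ be the space of $L_2$-bounded sequences $p_j\in V_\nu$, with inner product $\lim_j\langle p_j,p'_j\rangle$, modulo null sequences. It is an ultraproduct of Hilbert spaces and hence a Hilbert space.

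Call $p\in\mathbb V_\nu$ *regular* if $\rho(p_j)\to0$. The regular sequences form a linear subspace. An *atom* is a regular sequence or a sequence of coordinate functions $(x_{i_j})_j$.

Call a sequence $(u_j)$ *representable* if, for every $\delta>0$, there are a finite tuple $W$ of atoms and a continuous function $\Phi$ with
$$\lim_j\Pr\big(|u_j-\Phi(W_j)|>\delta\big)<\delta .$$
Atoms are bounded in $L_2$ and therefore tight. It follows that representable sequences are closed under linear combinations and products. They are also closed under limits in the seminorm $\lim_j\|u_j\|$, and they include all bounded sequences of constants.

We show by induction on the order $q$ that every element of $\mathbb V_\nu$ is representable.

For $q=1$, the sequences $\xi_{\nu_1}(x_{i_j})$ are representable. A sequence orthogonal to all of them is regular, as one sees by choosing $i_j$ to maximize $|T_{p_j}(i)|$. Orthogonal decomposition gives the claim.

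For $q\ge2$, divide the slots into two nonempty groups with patterns $\nu',\nu''$, and take bounded sequences of tensors $U_j,U'_j$ on these groups. Every term of
$$I_{\nu'}(U_j)\,I_{\nu''}(U'_j)-I_\nu(U_j\otimes U'_j)$$
involves at most $q-1$ coordinates and has bounded frequencies. This difference therefore lies in a fixed finite sum of spaces of lower order. It is bounded in $L_2$ by Lemma A.1. By induction, $I_\nu(U_j\otimes U'_j)$ is representable. A sequence orthogonal to all such sequences is regular, as one sees by taking top singular vectors for $U_j,U'_j$. Orthogonal decomposition completes the induction.

By Parseval's identity, $f_j^\Lambda$ is within $\Lambda/\sqrt\lambda$ of its projection onto the constants and the finitely many $V_\nu$ with $\lambda_\nu\le\lambda$. Together with (1), this shows that $(f_j)$ is representable.

Fix $\delta>0$ with $\varepsilon_{k+1}+2\delta<\varepsilon$. Since $|f_j|\le K$, clipping gives a bounded continuous $\Phi$ and a tuple $W$ of atoms with
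$$\lim_j\|f_j-\Phi(W_j)\|\le\delta. \tag{2}$$
Replace the regular atoms of each pattern by an orthonormal basis of their span, and change $\Phi$ accordingly. Now $W$ consists of orthonormal regular atoms $p_1,\dots,p_r$, with eigenvalues $\lambda_1,\dots,\lambda_r$, and some coordinate functions.

**Step 2. The Gaussian limit inherits the Hölder condition.** By tightness, $(W_j,f_j,(f_j^\Lambda)_\Lambda)$ converges in law to some $(W,Y,(Y^\Lambda)_\Lambda)$. Write $W=(Z,X)$, where $Z\in\mathbb R^r$ is the limit of the regular atoms.

For $h\in\mathbb R^r$, suppressing the index $j$, put
$$P=\sum_a\frac{h_a}{\lambda_a}p_a,\qquad|h|_*^2=\sum_a\frac{h_a^2}{\lambda_a}.$$
Let $\varphi$ be smooth with compact support, and let $\partial_h$ denote differentiation along $h$ in its first $r$ variables. Lemma A.1 and the chain rule give
$$|\nabla P|\to|h|_*,\qquad\nabla[\varphi(W_j)]\cdot\nabla P-(\partial_h\varphi)(W_j)\to0\qquad\text{in }L_2 .$$
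For Lipschitz $u$, Green's formula has no boundary term and reads
$$\int u\,\varphi(W_j)\sum_ah_ap_a=\int u\,\nabla[\varphi(W_j)]\cdot\nabla P+\int\varphi(W_j)\,\nabla u\cdot\nabla P .$$

First take $u=1$. The limit is $\mathbb E[(h\cdot Z)\varphi(W)]=\mathbb E\,\partial_h\varphi(W)$. Apply this to test functions $\varphi(z)\chi(x)$. The measure $\mu=\mathbb E[\chi(X);Z\in\cdot\,]$ then solves $\nabla\mu=-z\mu$, so it is a multiple of the standard Gaussian measure. Hence $Z$ is standard normal and independent of $X$.

Next take $u=f_j^\Lambda$. The limit gives
$$\Big|\mathbb E\big[Y^\Lambda\big((h\cdot Z)\varphi(W)-\partial_h\varphi(W)\big)\big]\Big|\le\Lambda|h|_*\,\mathbb E|\varphi(W)| .$$
Let $F^\Lambda(z,x)=\mathbb E[Y^\Lambda\mid Z=z,X=x]$, and let $\mathfrak g$ be the Gaussian density. Use product test functions again, with $\varphi$ and $h$ in countable dense sets. For almost every $x$ we obtain
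$$\Big|\int F^\Lambda(z,x)\,\partial_h(\varphi\mathfrak g)(z)\,dz\Big|\le\Lambda|h|_*\int|\varphi|\,\mathfrak g .$$
So the distributional derivative $\partial_hF^\Lambda(\cdot,x)$ is bounded by $\Lambda|h|_*$. Thus $F^\Lambda(\cdot,x)$ has a version that is $\Lambda$-Lipschitz for $|\cdot|_*$.

Let $F(W)=\mathbb E[Y\mid W]$. By (1), $0\le F-F^\Lambda\le\eta(\Lambda)$. Taking the infimum over $\Lambda$ shows that, for almost every $x$, a version of $F(\cdot,x)$ satisfies
$$|F(z,x)-F(\bar z,x)|\le K|z-\bar z|_*^\alpha,\qquad|F|\le K. \tag{3}$$

**Step 3. Averaging over atoms of high order.** Write $Z=(Z',Z'')$, where $Z''$ corresponds to the atoms of order greater than $k$. Their eigenvalues are at least $\pi^2(k+1)$. So $|h|_*\le\sigma_{k+1}|h|$ in these directions.

Fix $(z',x)$ and put $\psi=F(z',\cdot,x)$. Let $\mathsf N$ be the standard normal distribution function, and define
$$\psi^*(t)=\inf\{a:\Pr(\psi(Z'')\le a)\ge\mathsf N(t)\}.$$
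The Gaussian isoperimetric inequality (Borell, 1975) states that the $s$-neighborhood of a set of measure at least $\mathsf N(t)$ has measure at least $\mathsf N(t+s)$. Apply it to $\{\psi\le\psi^*(t)\}$ and use (3). This gives
$$0\le\psi^*(t+s)-\psi^*(t)\le K(\sigma_{k+1}s)^\alpha\qquad(s>0).$$
Therefore $t\mapsto\psi^*(t/\sigma_{k+1})$ is admissible. Since $\psi^*$ maps the standard normal law to the law of $\psi(Z'')$, we conclude that
$$\operatorname{Var}\big(F(W)\mid Z',X\big)\le\varepsilon_{k+1}^2 .$$

By (2), $F(W)$ is within $\delta$ of $Y$ in $L_2$. Approximate $\mathbb E[Y\mid Z',X]$ within $\delta$ by a Lipschitz function $\Psi(Z',X)$ with values in $[-K,K]$. Let $W'_j$ consist of the atoms of order at most $k$, including the coordinates. Convergence in law yields
$$\lim_j\|f_j-\Psi(W'_j)\|\le\varepsilon_{k+1}+2\delta<\varepsilon .$$
The number of these atoms, their norms, the norms of their gradients and the Lipschitz constant of $\Psi$ are bounded independently of $j$. This contradicts the choice of $f_j$. ∎

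### A.3 Proof of Lemma 4.3

Apply Proposition 4.2 with an accuracy in $(\varepsilon_{k+1},\varepsilon)$. Let $\bar w_a$ be the conditional expectation of $w_a$ given $z$. The Poincaré inequality on a cube of side $1/M$ gives
$$\|w_a-\bar w_a\|^2\le\frac1{\pi^2M^2}\int|\nabla w_a|^2\le\frac C{\pi^2M^2}.$$

Consider the orthogonal (Hoeffding) decomposition of $\bar w_a$ over the tokens. Each component depends on the cells of at most $k$ tokens and has norm at most $\sqrt C$. Its values are therefore bounded by $\sqrt{CM^{dk}}$. So $\bar w_a$ is a polynomial of degree at most $k$ in $z$ with bounded coefficients. We make it a form of degree $k$ by using $z_i^2=z_i$ and the fact that the indicators of the first token sum to one.

With $J=LM^d$, round its coefficients to multiples of $J^{-k-1}$. This changes its values by at most $1/J$. Then clip the values to $[-R,R]$ and round them down to multiples of $1/R$. Since $\Psi$ is bounded and Lipschitz, Chebyshev's inequality shows that the total error stays below $\varepsilon$ for large integers $M,R$ independent of $L$.

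The rounded values are determined by boundedly many comparisons. After absorbing constants and clearing denominators, each comparison reads $A(z)\ge0$ for a form as in the statement.

Finally, round the values of $\Psi$ to a sufficiently fine fixed grid in $[-K,K]$. Only boundedly many tables can now occur. Merge them into one table $\Theta$ by adding selector bits, given by forms that equal $1$ or $-1$ on every $z(x)$. ∎

### A.4 Transformer Modules

A residual feed-forward layer of width three performs either of the following operations.

- **Assignment.** Replace a register $u$ by an affine function $a$ of the registers, by adding $(a-u)_+-(u-a)_+$.
- **Gate.** Given a bit $\beta$ and $v\in[0,Q]$, add a constant multiple of $\beta v=(v-Q(1-\beta))_+$ to a register.

The next two operations take $O(\log L)$ layers.

- **Split.** Let $u=w+\varrho$, with an integer $0\le w<Q$ and $\varrho\in[0,\frac12]$. For $i=\log_2Q-1,\dots,0$, compute $\beta=(2u-2^{i+1}+1)_+-(2u-2^{i+1})_+$ and subtract $2^i\beta$ from $u$. This produces the binary digits of $w$, which can be accumulated in another register, and leaves $\varrho$.
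- **Pop.** Multiply a stored list by $Q$ and split. Every stored list lies in $[0,\frac12]$, so this returns its first entry and leaves the rest of the list.

**Proof of Lemma 4.4.** Take $E_{1j}=2j$ and let all other entries of $E$ be zero. Put $\eta=\delta/(nM)$, assuming $\delta<1$. We use the quantization layer of He et al. For $c=0,\dots,M-1$, with $t=u-c/M$, it adds
$$-t_++\frac1{M\eta}\Big(t-\frac1M+\eta\Big)_+-\Big(\frac1{M\eta}-1\Big)\Big(t-\frac1M\Big)_+$$
to the register $u$. It maps $[c/M,(c+1)/M-\eta]$ to $c/M$ and fixes the other cells. The inputs with some coordinate outside these intervals have measure at most $\delta$.

Quantize registers $2,\dots,d$ in place and combine them into one integer. This frees $d-2$ registers. Halve the first register and split it, which recovers $j$ and $x_{1j}$. Quantize $x_{1j}$. An assignment now gives the position $\iota_j$ at which token $j$ contributes a one to $z$.

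To compute $Q^{-\iota_j}$, start from $v=1$. For each binary digit $\beta_i$ of $\iota_j$, apply the gate $v\leftarrow v-(1-Q^{-2^i})\beta_iv$. Set a second register to zero if $d_y=1$. If $d_y=n$, set it to $Q^{-LM^d-j}$ by the same method.

An attention head with $W_K=W_Q=0$ averages over the tokens. Choose the rank-one matrix $W_OW_V$ so that it adds $L$ times the average of $v$ to the second register. The added amount is $\sum_jQ^{-\iota_j}=\langle z\rangle$, so this register holds $\langle\tilde z\rangle$. ∎

**Proof of Lemma 4.5.** Let $s=O(L)$ be the length of $\tilde z$. Put $h=\lfloor m/2\rfloor\ge1$, $S=s^h$ and $u=\tilde z^{\otimes h}\in\{0,1\}^S$.

If $m$ is odd, let $\ell=\lceil\sqrt s\rceil$ and arrange $\tilde z$, padded with zeros, row by row in an $\ell\times\ell$ array $v$. If $m$ is even, let $\ell=1$ and $v_{11}=1$. In both cases,
$$T(\tilde z)=\sum_{a,c\le S}\ \sum_{i,j\le\ell}T_{aijc}\,u_av_{ij}u_c .$$
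Choose $Q\ge4\ell\sum T_{aijc}$.

First compute $\langle u\rangle$, with $O(s)$ pops and gates, from the recursion
$$\langle\tilde z^{\otimes(t+1)}\rangle=\sum_{i\le s}\tilde z_i\,Q^{-(i-1)s^t}\langle\tilde z^{\otimes t}\rangle .$$

The coefficients are stored in the network weights
$$\theta_{ai}=\sum_{j,c}T_{aijc}\,Q^{-(2\ell c-j)}\in[0,1].$$
Start from $Y=0$ and do the following for $i=1,\dots,\ell$.

1. Pop a fresh copy of $\langle u\rangle$ and accumulate $Y_i=\sum_au_a\theta_{ai}\in[0,1]$.
2. Pop row $i$ of $v$ and use gates to add $\sum_{j'}v_{ij'}Q^{-j'}Y_i$ to $Y$.

The result is
$$Y=\sum_{a,i,j,j',c}T_{aijc}\,u_av_{ij'}\,Q^{-(2\ell c-j+j')}.$$
The coefficient of each power of $Q$ is an integer between $0$ and $Q/4$, so $Y$ is a stored list. Since $|j-j'|<\ell$, its entry at position $2\ell c$ is
$$y_c=\sum_{a,i,j}T_{aijc}\,u_av_{ij}.$$
Pop the first $2\ell S$ entries of $Y$, together with a copy of $\langle u\rangle$, and accumulate $\sum_cu_cy_c=T(\tilde z)$ by gates.

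There are $O(\ell S)=O(L^{m/2})$ pops in total. The registers hold $\langle\tilde z\rangle$, $\langle u\rangle$, one working copy of each, $Y_i$, $Y$, two popped entries, one bit and the result. ∎

### A.5 Proof of Theorem 4.1

Apply Lemma 4.3 to every coordinate of $f$, with an accuracy $\varepsilon'\in(\varepsilon_{k+1},\varepsilon)$. Each token needs the signs of at most $rd$ forms. If $d_y=n$, combine the corresponding forms $A^{(1)},\dots,A^{(L)}$ of the different tokens into $\sum_{i}(e_j)_iA^{(i)}(z)$. This is one form of degree $k+1$ in $\tilde z$. Thus, in both cases, all tokens evaluate the same forms of degree $m$.

The number of ones in $\tilde z$ is fixed. Adding a large multiple of $(\sum_i\tilde z_i)^m$ therefore makes the coefficients nonnegative and shifts the value by a known integer $t$. Apply Lemma 4.4, and then Lemma 4.5 once for each form. The required bit is $(T-t+1)_+-(T-t)_+$. Collect these bits as a bounded integer in the twelfth register.

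Assignments now bring the token to $\kappa e_1$, where $\kappa$ is this integer plus $K+1$. For each possible $\kappa$, let $y_\kappa\in[-K,K]^d$ be the output prescribed by $\Theta$. Apply to each token $X$ the layer
$$X\mapsto X+(y_\kappa-\kappa e_1)\big((X_1-\kappa+1)_+-2(X_1-\kappa)_++(X_1-\kappa-1)_+\big).$$
It maps $\kappa e_1$ to $y_\kappa$. It fixes the other codes and all outputs already written.

All weights are $L^{O(1)}$. Outside the exceptional set, all states are bounded by some $B_0=L^{O(1)}$. After each layer, insert $d$ layers that clip the registers by $u\mapsto u-(u-B_0)_++(-u-B_0)_+$. The states are then $L^{O(1)}$ on every input. Clip the final output to $[-K,K]$ in the same way.

The depth is $O(L^{m/2}\log L)$. The error is at most $\varepsilon'+2K\sqrt\delta$, which is below $\varepsilon$ for small $\delta$. ∎

## B Approximation Error Lower Bound

**Roadmap.** Section B.1 constructs the hard targets and proves Theorem 5.1. Section B.2 bounds the covering numbers of Transformers and proves Theorem 5.2.

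### B.1 Random Hölder Functions

**Lemma B.1.** *Let $k\ge1$ and $\varepsilon<\varepsilon_k$. There are $v>\varepsilon$ and random targets $f_\gamma\in\mathcal H^\alpha_{n,d_y}$, indexed by a standard normal vector $\gamma$, with the following property. If a random function $\hat g$ with values in $[-K,K]^{d_y}$ has mutual information $\mathcal I$ with $\gamma$, then*
$$\mathbb E\|f_\gamma-\hat g\|^2\ge v^2-o(1)-C\sqrt{\mathcal I/n^m}.$$
*The term $o(1)$ tends to zero as $n\to\infty$, uniformly in $\hat g$.*

*Proof.* Choose an admissible $\phi$ with $v^2:=\operatorname{Var}\phi(\sigma_kZ)>\varepsilon^2$. After mollification we may assume that $\phi$ is Lipschitz. First let $d_y=1$, and put
$$H(y)=\sigma_k\binom nk^{-1/2}\sum_{|S|=k}\gamma_S\prod_{i\in S}y_i,\qquad G(x)=H\big(\xi_1(x_1),\dots,\xi_1(x_n)\big).$$
As functions of $x$, both $\mathbb E_\gamma G(x)^2$ and $\mathbb E_\gamma|\nabla G(x)|^2$ are U-statistics with fixed bounded kernels. They converge in probability to their means, which are $\sigma_k^2$ and $\sigma_k^2\pi^2k=1$.

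**Step 1. Closeness to the Hölder class.** Let $|y_i|\le\sqrt2$, let $1\le t\le k$, and let $b^1,\dots,b^t$ be unit vectors. By Cauchy–Schwarz,
$$\operatorname{Var}_\gamma\nabla^tH(y)[b^1,\dots,b^t]\le Cn^{-k}\sum_{|S|=k}\ \sum_{\substack{i_1,\dots,i_t\in S\\ \text{distinct}}}\prod_l(b^l_{i_l})^2\le Cn^{-t}.$$
This estimate has three consequences.

- The norm of a $t$-linear form is at most twice its maximum on a product of $\frac1{2t}$-nets of the sphere, which has $e^{O(n)}$ points. Hence $\mathbb E_\gamma\|\nabla^tH(y)\|_{\rm op}\le Cn^{(1-t)/2}$.
- We have $\mathbb E_\gamma\max_i|\partial_iH(y)|\le C\sqrt{\log n/n}$.
- For fixed $x$, the quantity $|\nabla G(x)|$ is a $Cn^{-1/2}$-Lipschitz function of $\gamma$, so its variance is $O(1/n)$. Hence $|\nabla G(x)|\to1$ in probability, jointly in $(x,\gamma)$.

Let $y=(\xi_1(x_i))_i$. Taylor's formula for $H$, together with $\xi_1(x_i+h_i)=y_i+\xi_1'(x_i)h_i+O(h_i^2)$, gives
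$$|G(x+h)-G(x)|\le|\nabla G(x)||h|+C\max_i|\partial_iH(y)|\,|h|^2+C\sum_{t=2}^k\|\nabla^tH(y)\|_{\rm op}|h|^t .$$
So there is $R_n(x,\gamma)\ge0$, tending to zero in probability, such that $|G(x+h)-G(x)|\le|h|+R_n$ for all $|h|\le2^{1/\alpha}$. For larger $h$ we have $K|h|^\alpha\ge2K$. Consequently, for all $x'$,
$$\phi(G(x'))+K|x-x'|^\alpha\ge\phi(G(x))-KR_n(x,\gamma)^\alpha .$$

Define $f_\gamma(x)$ as the infimum of the left side over $x'$ in the cube. Then $f_\gamma\in\mathcal H^\alpha_{n,1}$ and $0\le\phi(G)-f_\gamma\le KR_n^\alpha$. Both functions are bounded, so
$$\mathbb E\|f_\gamma-\phi(G)\|^2\to0. \tag{4}$$
For $d_y=n$, use independent copies in the output coordinates. Then (4) still holds.

**Step 2. The information bound.** Put $\mu=\mathbb E\phi(\sigma_kZ)$ and $u=\phi(G)-\mu$, coordinatewise. Given $x$, the variable $G(x)$ is centered normal, and its variance tends to $\sigma_k^2$ in probability. Hence $\mathbb E\|u\|^2\to v^2$ and $\|\mathbb E_\gamma u\|\to0$.

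The cosine products are orthonormal, so $\gamma\mapsto u$ is Lipschitz with constant at most $C\big(d_y\binom nk\big)^{-1/2}\le Cn^{-m/2}$. Fix $g$ with values in $[-K,K]^{d_y}$. By Gaussian concentration, $\langle u-\mathbb E_\gamma u,\,g-\mu\rangle$ is centered and sub-Gaussian with parameter $Cn^{-m/2}$.

We use the following inequality (Xu and Raginsky, 2017). If $F(\gamma,g)$ is centered and $\varsigma$-sub-Gaussian in $\gamma$ for each fixed $g$, then $\mathbb EF(\gamma,\hat g)\le\varsigma\sqrt{2\mathcal I}$. It yields
$$\mathbb E\langle u,\hat g-\mu\rangle\le o(1)+C\sqrt{\mathcal I/n^m}.$$
Now combine $\|\phi(G)-\hat g\|^2\ge\|u\|^2-2\langle u,\hat g-\mu\rangle$ with (4). ∎

**Proof of Theorem 5.1.** Clip the centers of a minimal cover to $[-K,K]^{d_y}$, and let $\hat g$ be a center nearest to $f_\gamma$. Then $\|f_\gamma-\hat g\|\le\varepsilon$ and $\mathcal I\le\log\mathcal N(\varepsilon)$. Since $v>\varepsilon$, Lemma B.1 gives $\log\mathcal N(\varepsilon)\gtrsim n^m$. ∎

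### B.2 Proof of Theorem 5.2

Fix $\delta>0$ with $\varepsilon+2\delta<\varepsilon_k$. By Theorem 5.1, every $\delta$-cover of a model class that attains error $\varepsilon$ has logarithmic size $\gtrsim L^m$. The Transformers have $\omega=O(D+L)$ parameters.

**Part 1.** Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. So, on the box where states and parameters are bounded by $B$, each layer is $B^{O(1)}$-Lipschitz in both arguments for the maximum norm. If the parameters of two members of $\mathcal T_R^D(B)$ differ by at most $\eta$, their outputs differ by at most $B^{O(D)}\eta$.

Divide the parameter box into cubes of side $\delta B^{-O(D)}$, and select one member of the class from each cube that contains one. This gives a uniform $\delta$-cover of logarithmic size
$$O\big((D+L)D\log B\big). \tag{5}$$
Hence $(D+L)D\log B\gtrsim L^m$. If $D\ge L$, then $D\gtrsim L^{m/2}/\sqrt{\log B}$. If $D<L$, then $D\gtrsim L^{m-1}/\log B\ge L^{m/2}/\log B$.

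**Part 2.** We use two published bounds.

- A class with $\omega$ parameters, computed by $t$ arithmetic operations, comparisons and exponentials, of which at most $q$ are exponentials, has VC-dimension at most
$$\omega^2(q+1)^2+11\omega(q+1)\big(t+\log_2(9\omega(q+1))\big).$$
This is the Karpinski–Macintyre bound (Anthony and Bartlett, 2009, Theorem 8.14).
- A $[0,1]$-valued class of pseudo-dimension $V$ has $L_1(P)$ covering number at most $e(V+1)(2e/\eta)^V$ at radius $\eta$, for every probability measure $P$ (Haussler, 1995).

Fix the positions of the active attention layers, for which there are at most $2^D$ choices. Clip the outputs to $[-K,K]$, and treat the output index and a threshold as additional inputs. Then $q=O(AL^2)$ and $t=O(DL+AL^2)$, so the pseudo-dimension is $O((D+L)^2A^2L^4)$.

For bounded functions, the squared $L_2$ distance is at most a constant times the $L_1$ distance. The logarithmic size of a minimal $\delta$-cover is therefore also $O((D+L)^2A^2L^4)$. This gives $(D+L)A\gtrsim L^{m/2-2}$. Taking $A=D$ proves the last assertion. ∎

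## C Details of the Regression Task

**Proof of Theorem 6.1.** For the lower bound, apply Lemma B.1 with $k+1$ in place of $k$ and any $\varepsilon<\varepsilon_{k+1}$. Clipping an estimator to $[-K,K]$ does not increase its risk. Given $\gamma$, the relative entropy of the sample with respect to a sample with $f^*=0$ is at most $NK^2/2$. Hence $\mathcal I\le NK^2/2=o(n^{k+1})$. The lower limit of the minimax risk is thus at least $\varepsilon^2$. Let $\varepsilon$ increase to $\varepsilon_{k+1}$.

For the upper bound, let $\widehat{\mathcal L}$ be the empirical squared loss. For $g$ in the clipped class,
$$\widehat{\mathcal L}(g)-\widehat{\mathcal L}(f^*)=\frac1N\sum_{i=1}^N\Big[(g-f^*)^2(x_i)-2\zeta_i\,(g-f^*)(x_i)\Big].$$
This average has mean $\|g-f^*\|^2$, and its summands are independent and uniformly sub-Gaussian.

By (5), for each fixed $\delta$ the class has a uniform $\delta$-cover of logarithmic size $O(L^k\log^6L)=o(N)$. The expected maximal deviation from the mean over this cover tends to zero. Passing to the whole class adds $O(\delta)$, with a constant independent of $\delta$. Since $\delta$ is arbitrary,
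$$\mathbb E\|\hat g-f^*\|^2\le\mathcal E_{\rm app}(D,B)^2+\tau+o(1).$$
For every $\varepsilon>\varepsilon_{k+1}$, the chosen $D$ and $B$ eventually exceed those of Theorem 4.1, and the surplus blocks can be taken to be identities. Therefore $\limsup_{L\to\infty}\mathcal E_{\rm app}(D,B)\le\varepsilon_{k+1}$. This proves the second assertion, and letting $\tau\to0$ completes the first. ∎
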